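# The Critical Load of Single Machine Scheduling with Discrete Earliness and Tardiness

Claude

*Autonomous unpublished manuscript*

This paper asks how heavily the machine can be loaded before the discrete earliness and tardiness problem of Harhalakis, Nagi and Proth becomes intractable. Periods have integer length Δ, and processing times are integers at most P, where 2 ≤ P < Δ. The work due in any L consecutive periods is at most rL + σ. For fixed Δ, P, r and σ, we show that the critical rate is r\* = Δ − (P−1)/2. Below r\*, the problem is solvable in linear time. At r\*, it is solvable in polynomial time. At every rate above r\*, it is strongly NP-complete, provided σ ≥ 3P. When Δ is part of the input, jobs are shorter than θΔ with θ ≤ 1, and σ is a fixed multiple of Δ, the critical utilization is 1 − θ/2. Below it, the problem is solvable in pseudo-polynomial time. Above it, for σ ≥ 3Δ, approximation within any polynomial factor is NP-hard even with unary data. Thus, when jobs are only required to be shorter than a period, the transition occurs at half of the machine capacity.

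**Key words :** Single Machine Sequencing, Early/Tardy Problem, Periodic Deliveries, Utilization, Computational Complexity, Dynamic Programming.

## 1 Introduction

When finished goods leave a plant at regular intervals, the cost of a job depends only on the period in which it is completed. Harhalakis *et al* (1992) model this situation on one machine, with weighted staircase penalties for earliness and tardiness (E/T). Jobs are shorter than a period and cannot be preempted, but they may run across a period boundary. These authors prove NP-completeness from the knapsack problem and give a branch-and-bound algorithm. They observe that its effort tends to grow with the load, but their data do not settle the relation.

We ask whether some load separates easy instances from hard ones. An average over the whole horizon cannot do so, since empty periods can be appended to any instance. We therefore bound the demand in every window of periods by a rate and a burst allowance, as Cruz (1991) does for network traffic. Individual periods may still be overloaded.

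One might expect the transition at full utilization, because any spare capacity eventually absorbs a bounded burst. However, spare capacity may be scattered in pieces too short to hold a job. We show that the exact amount needed is (P−1)/2 time units per period, which is about *half of the longest job per delivery*. This amount does not depend on the length of the period.

The continuous-time E/T problem is NP-hard (Garey *et al* 1988), and strongly so (Wan and Yuan 2013). Verma and Dessouky (1998) solve its equal-length case under an ordering condition on the weights. Hall *et al* (2001) classify problems with fixed delivery dates, and Detienne *et al* (2012) give exact methods for step costs; both treat regular measures. The closest result on load comes from real-time scheduling. Preemptive feasibility of sporadic tasks can be tested in pseudo-polynomial time at any fixed utilization below one (Baruah *et al* 1990), and is strongly coNP-complete in general (Ekberg and Yi 2015). We know of no earlier load threshold for an E/T problem.

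Below the critical rate, we bound the length of a congested stretch, in the spirit of the busy-period arguments of real-time scheduling. At the critical rate no such bound exists. There we use a recursion over intervals, a device known from equal-length problems (Baptiste 2000). The new ingredient is a decomposition of an optimal schedule into nested intervals, each of which exchanges only a bounded number of jobs with the rest of the horizon. Neither algorithm needs any relation among the weights. Above the critical rate, we give a reduction that uses only two processing times and overloads no period by more than one time unit.

Section 2 formulates the problem and states the results. Section 3 contains the hardness proofs. Section 4 establishes properties of optimal schedules, and section 5 turns them into algorithms. Section 6 concludes.

## 2 Problem Formulation

The horizon has z periods of integer length Δ. Period k is the interval ((k−1)Δ, kΔ], and period z+1 is (zΔ, ∞). There are N jobs, all available at time zero. Job i has an integer processing time $t_i$ with $1\le t_i\le P<\Delta$, a due period $d_i\in\{1,\dots,z\}$, and positive weights $w_i^+$ and $w_i^-$. Idle time is allowed and preemption is not. If job i is completed in period k, its penalty is

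$$f_i(k)=w_i^+(d_i-k)^+ + w_i^-(k-d_i)^+ .$$

We write $x_i$ for the completion period of job i and minimize $\sum_i f_i(x_i)$. The demand is listed period by period, so z counts toward the input size.

Rounding all completion times up to integers preserves feasibility and all completion periods. We therefore consider only schedules with integer completion times.

An instance is **(r,σ)-regular** if

$$\sum_{i:\ a\le d_i\le b} t_i\ \le\ r(b-a+1)+\sigma\qquad\text{for all } 1\le a\le b\le z. \tag{2.1}$$

The **critical rate** is

$$r^*=\Delta-\frac{P-1}{2}.$$

**Theorem 1:**
Fix integers 2 ≤ P < Δ and rationals r > 0 and σ ≥ 0, and consider (r,σ)-regular instances.

(a) If r < r\*, an optimal schedule can be found in O(N+z) arithmetic operations.

(b) If r = r\*, an optimal schedule can be found in polynomial time.

(c) If r > r\* and σ ≥ 3P, the decision problem is strongly NP-complete. This holds even if all processing times are 1 or P and the work due in each period is at most Δ+1.

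**Theorem 2:**
Fix rationals θ ∈ (0,1], ρ > 0 and β ≥ 0. Let Δ be part of the input, and consider (ρΔ, βΔ)-regular instances in which $t_i<\theta\Delta$ for all i.

(a) If ρ < 1 − θ/2, an optimal schedule can be found in $(N+z)\Delta^{O(1)}$ arithmetic operations.

(b) If ρ > 1 − θ/2 and β ≥ 3, then for every fixed c it is NP-hard to approximate the optimum within a factor $N^c$, even if all numbers are written in unary.

We will use a local test of feasibility, which restates the longest-job-first rule of Harhalakis *et al* (1992). Let $o,o'\in\{0,\dots,P-1\}$. A set X of jobs is **(o,o′)-admissible** if either X is empty and o = 0, or

$$o<\max_{i\in X}t_i\qquad\text{and}\qquad \sum_{i\in X}t_i\le\Delta+o-o' .$$

**Lemma 1:**
An assignment x is realized by a schedule if and only if there are $o_0=0$ and $o_1,\dots,o_z\in\{0,\dots,P-1\}$ such that $X_k=\{i:x_i=k\}$ is $(o_{k-1},o_k)$-admissible for k = 1,…,z.

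*Proof :*
Given a schedule, let $o_k$ be the processing done before time kΔ on the job that runs across that time, or zero if there is no such job. The conditions follow.

Conversely, process each $X_k$ without idle time from $(k-1)\Delta-o_{k-1}$, longest job first. Its first completion is after (k−1)Δ, and its last is no later than $k\Delta-o_k$. Process the remaining jobs from time zΔ.

Q.E.D.

In particular, the decision problem is in NP.

## 3 NP-completeness Above the Critical Load

Both reductions use **fixed jobs**. These are unit jobs whose weights are so large that they must be completed in their due periods. The **room** of a period is Δ minus the number of fixed jobs due in it. When all fixed jobs are on time, the other jobs can use at most the room of each period.

### 3.1 The construction for Theorem 1(c)

We reduce from MAX DICUT. Given a digraph with m arcs and an integer c with 1 ≤ c ≤ m, the question is whether some vertex set S has at least c arcs leaving it. This problem is NP-complete: replace each edge of a simple MAX CUT instance (Garey *et al* 1976) by two opposite arcs.

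Fix an even integer $M\ge\max\{8,\ P/(r-r^*)\}$, and put

$$n=2m,\quad K=2m+6,\quad A=K(n+1),\quad H=nM,\quad W=12A^2H .$$

**Blocks.** The horizon consists of blocks of M periods. There are three kinds, shown in table 3.1. After the eighth period, every block continues with rooms 0 and P−1 alternately.

| Period of the block | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|
| Ordinary block | 0 | P−1 | 0 | P−1 | 0 | P−1 | 0 | P−1 |
| Arc block | 0 | 1 | P−1 | 1 | P−1 | 1 | 0 | P−1 |
| Single block | 0 | P | 0 | P−1 | 0 | P−1 | 0 | P−1 |

Table 3.1 : Rooms in the three kinds of block

From left to right, there are m arc blocks, a *middle* of W/M ordinary blocks, n single blocks, and a *tail* of ordinary blocks. Arc block e also has a unit **switch job**, due in its sixth period. The tardiness weight of this job is $s_e/2$, where $s_e=K(4e-1)+1$.

A job of length P is called **long**.

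**Lemma 2:**
Suppose all fixed jobs are on time and no switch job is early.

(i) No long job is completed in an ordinary block.

(ii) At most one long job is completed in a single block, and only in its second period.

(iii) At most two long jobs are completed in an arc block. If there are two, their completion periods in the block are (3,5), (3,6) or (4,6). In the last two cases, the switch job of arc block e costs at least $s_e$.

*Proof :*
A long job completed in period k needs positive room in k, and total room at least P in k−1 and k. This gives (i) and (ii), and confines the completions in an arc block to periods 3 to 6.

Any three consecutive periods among 2,…,6 have total room at most 2P−1. Hence two long jobs cannot be completed in equal or adjacent periods, which leaves the listed cases.

A long job completed in period 6 uses all the room of that period. Period 7 has no room, so the switch job is then at least two periods late.

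Q.E.D.

The pattern (3,5) is feasible with the switch job on time: the long jobs run across the boundaries between periods 2 and 3 and between periods 4 and 5. Likewise, (4,6) is feasible with the switch job in period 8.

**Places and prices.** Let $p_{2e-1}$ and $p_{2e}$ be the indices in the horizon of the third and fifth periods of arc block e. Let $q_v$ be the index of the second period of single block v. We call $p_1<\dots<p_n$ the *left places* and $q_1<\dots<q_n$ the *right places*. Consecutive places are at least two periods apart. Define prices by $\pi_1=\psi_1=0$ and

$$\pi_{u+1}=\pi_u+K\left(u+\tfrac14\right)(p_{u+1}-p_u),\qquad \psi_{v+1}=\psi_v-K\left(n+\tfrac12-v\right)(q_{v+1}-q_v).$$

Then $0\le\pi_u-\psi_v\le 2AH$ for all u and v.

**Long jobs.** Assign index 2e−1 to the tail of arc e and index 2e to its head. Let φ be a permutation of {1,…,n} that permutes the indices of each vertex in one cycle. For each u, create a long job $Y_u$ with *label* (u,u) and a long job $Y'_u$ with label (u,φ(u)).

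Put $\eta_j=1$ if $j=Y_u$ with u odd or $j=Y'_u$ with u even. Put $\eta_j=0$ otherwise. A job j with label (u,v) receives the earliness weight $w_j^+=Ku+\eta_j$. Its tardiness weight and due period are chosen so that

$$K(n+1-v)\le w_j^-\le K(n+1-v)+1,\qquad f_j(p_u)+\pi_u=f_j(q_v)+\psi_v . \tag{3.1}$$

We denote the common value in (3.1) by $\lambda_j$.

We claim that the due periods can be taken to be distinct multiples of M in the middle. Write $\alpha=w_j^+$, and let γ be a permitted value of $w_j^-$. Both lie in [1,A]. The real solution d of $\alpha(d-p_u)+\pi_u=\gamma(q_v-d)+\psi_v$ satisfies

$$q_v-d=\frac{\alpha(q_v-p_u)+(\pi_u-\psi_v)}{\alpha+\gamma},\qquad d-p_u=\frac{\gamma(q_v-p_u)-(\pi_u-\psi_v)}{\alpha+\gamma}.$$

Since $q_v-p_u\ge W$, both quantities exceed H. Hence d lies in the middle. As γ ranges over its unit interval, the first formula shows that d ranges over an interval of length at least $W/(4A^2)=3nM$. We can therefore choose distinct multiples of M for the 2n jobs, one after another, and then solve for the rational weights $w_j^-$.

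Finally, put

$$\Phi=\sum_j\lambda_j-\sum_u\pi_u-\sum_v\psi_v,\qquad F=\Phi-c .$$

The number Φ is the total penalty of the long jobs when each $Y_u$ is at $p_u$ and each $Y'_u$ is at $q_{\varphi(u)}$. Hence Φ > m and F > 0. Both weights of every fixed job, and the earliness weight of every switch job, are set to ⌈F⌉+1. The tail has ⌈F⌉+1 blocks.

### 3.2 Proof of Theorem 1(c)

*(1) The instance is regular.* In the ordinary pattern, the work due in L consecutive periods is at most $r^*L+(P-1)/2$. On any interval within one block, our demand exceeds that pattern by at most P. Indeed, at most one long job is due in a middle block, and the differences in periods 2 to 6 of an arc block are

$$P-2,\quad -(P-1),\quad P-2,\quad -(P-1),\quad P-1 .$$

An interval of L periods meets at most L/M+2 blocks. Its demand is therefore at most $(r^*+P/M)L+3P\le rL+\sigma$. Each long job is due in a period of room P−1, so no period has demand above Δ+1.

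*(2) A large dicut gives a cheap schedule.* Let S have at least c leaving arcs. If index u belongs to a vertex of S, put $Y_u$ at $p_u$ and $Y'_u$ at $q_{\varphi(u)}$. Otherwise, put $Y'_u$ at $p_u$ and $Y_u$ at $q_u$. Each place is used once, so by (3.1) the cost is Φ.

If arc e leaves S, both long jobs in its block have η = 1. Changing that block from (3,5) to (4,6) saves $K(4e-1)+2-s_e=1$. Doing so for all such arcs gives a cost of at most F.

*(3) A cheap schedule gives a large dicut.* Consider a schedule of cost less than F+1. The hypotheses of Lemma 2 hold. Because of the tail, no long job is completed in period z+1. There are 2n long jobs, so each single block holds one and each arc block holds two.

Say that the earlier long job in arc block e *occupies* left place 2e−1, and that the later one occupies left place 2e. A job with label (u,v) is *misplaced* if it occupies neither left place u nor right place v.

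Let job j have label (u,v). Passing from y to y+1 changes $f_j(p_y)+\pi_y$ by

$$\left(K\left(y-u+\tfrac14\right)-\eta_j\right)(p_{y+1}-p_y).$$

This is at least K/2−2 = m+1 for y ≥ u, and at most −3K/2 for y < u. Consequently,

$$f_j(p_y)+\pi_y\ \ge\ \lambda_j+K(u-y)^+ +(m+1)\qquad\text{for } y\ne u. \tag{3.2}$$

Similarly, passing from y to y+1 changes $f_j(q_y)+\psi_y$ by $(K(y-v+\frac12)+\xi)(q_{y+1}-q_y)$, where $\xi=w_j^--K(n+1-v)\in[0,1]$. Hence

$$f_j(q_y)+\psi_y\ \ge\ \lambda_j+(m+1)\qquad\text{for } y\ne v. \tag{3.3}$$

Now let jobs j and j′ occupy left places 2e−1 and 2e, and let u and u′ be the first components of their labels. By Lemma 2, these two jobs and the switch job cost at least $f_j(p_{2e-1})+f_{j'}(p_{2e})$ minus

$$(w_j^+ +w_{j'}^+-s_e)^+\ \le\ K(u-2e+1)^+ +K(u'-2e)^+ +\eta_j\eta_{j'} . \tag{3.4}$$

Let μ be the number of misplaced jobs, and ν the number of arc blocks in which both long jobs have η = 1. Every place is occupied exactly once, so summing (3.1)–(3.4) gives

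$$\text{cost}\ \ge\ \Phi+(m+1)\mu-\nu .$$

Since ν ≤ m and the cost is less than Φ−c+1, we obtain μ = 0 and ν ≥ c.

Thus left place u holds either $Y_u$ or $Y'_u$. If it holds $Y_u$, then $Y'_u$ occupies right place φ(u), which forces $Y_{\varphi(u)}$ to the left. The indices u with $Y_u$ on the left therefore form a union of cycles of φ, and so define a vertex set S. The blocks counted by ν are exactly those of the arcs leaving S.

*(4) The weights can be made small integers.* By (2) and (3), the optimum is at most F for a yes-instance and at least F+1 for a no-instance. Multiply all weights by 2Nz and round up. The rounding adds at most Nz to the cost of any schedule, so the two cases remain separated. The numbers N and z and all weights are bounded by a polynomial in m.

Q.E.D.

### 3.3 Proof of Theorem 2(b)

We reduce from 3-PARTITION, which is strongly NP-complete (Garey and Johnson 1979). Given integers $a_1,\dots,a_{3m}\in(Q/4,Q/2)$ with sum mQ, the question is whether they can be split into triples of sum Q.

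Put ε = ρ − (1−θ/2), and let

$$\Delta=\left\lceil\max\{2Q/\theta,\ (Q+1)/\varepsilon\}\right\rceil,\qquad G=\lfloor\theta\Delta\rfloor-Q .$$

Then G ≥ Q and Δ − G/2 ≤ (ρ − ε/2)Δ.

Use 4m blocks of a fixed even length M ≥ max{6, 2/ε}, with rooms 0, G, 0, G, … . In each of the first m blocks, change the rooms of periods 2, 3 and 4 so that they total 3G+Q. Distribute this amount from left to right, at most Δ per period. It can then be used as one uninterrupted interval, which we call a *hole*.

For each $a_j$, create an *item*: a job of length $G+a_j<\theta\Delta$, due in the last period of block m+j. Items have earliness weight 1. All other weights equal $\Omega=3mzN^{\lceil c\rceil}+1$.

On any interval within one block, the demand exceeds the alternating pattern by at most Δ. The demand in L consecutive periods is thus at most

$$(\rho-\varepsilon/2)\Delta L+G/2+\Delta(L/M+2)\ \le\ \rho\Delta L+3\Delta .$$

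A 3-partition gives a schedule of cost at most 3mz. Conversely, in a schedule of cost less than Ω, all fixed jobs are on time and no item is tardy. An item does not fit in a period of room G lying between periods of room 0, so every item lies in a hole. Since G ≥ Q, a hole holds at most three items. Each hole therefore holds exactly three, whose values $a_j$ sum to at most Q, and hence to exactly Q.

An $N^c$-approximation would distinguish the two cases. All numbers are polynomial in m and Q.

Q.E.D.

## 4 Preliminary Results for the Algorithms

In this section and the next, P = 1 is also allowed. The first lemma is the source of the factor 1/2 in the critical rate.

**Lemma 3:**
Let J be one period, or two consecutive periods, of {1,…,z}. If a schedule has at least t ≥ 1 units of idle time in J, then a new job of length t can be completed in J without changing the completion period of any other job.

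*Proof :*
Leave in place any job that runs across an end of J. Among the jobs lying entirely in J, push those completed in its first period as far left as possible within J. Push those completed in its second period, if there is one, as far right as possible within J. No completion period changes. All the idle time of J now forms one interval, which can receive the new job.

Q.E.D.

Fix an optimal schedule of an (r,σ)-regular instance, and put $B=\lceil\sigma\rceil+2P$.

Job i **passes** period k if $d_i\le k<x_i$ or $x_i<k\le d_i$. In that case $f_i(k)<f_i(x_i)$. A **run** is a maximal interval of periods each of which is passed by some job. Period z+1 is never passed.

For an interval J of periods, let D(J) be the total length of the jobs due in J, and ℓ(J) the total length of the jobs completed in J. Let $g_k$ be the idle time in period k.

**Lemma 4:**

(i) If job i passes k, then $g_k<t_i$. If also job j passes k+1, where j = i is allowed, then $g_k+g_{k+1}<\max\{t_i,t_j\}$.

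(ii) If J is an interval of L passed periods, then $\ell(J)\ge r^*L-2P$.

(iii) Every job completed in a run is due in that run.

*Proof :*
(i) Suppose the second inequality fails. By Lemma 3, a dummy job of length $\max\{t_i,t_j\}$ can be completed in k or k+1. Move i in the first case, or j in the second, into the dummy's interval so that it ends when the dummy does. This lowers the cost, a contradiction. The first inequality is proved in the same way.

(ii) Group the periods of J in consecutive pairs. By (i), the idle time in J is at most (P−1)(L+1)/2. At most P−1 units of J are spent on a job completed after J. Therefore

$$\ell(J)\ \ge\ L\Delta-\sum_{k\in J}g_k-(P-1), \tag{4.1}$$

and the claim follows.

(iii) Suppose $x_i$ is passed. Together with the periods passed by i, it forms an interval of passed periods that contains $d_i$.

Q.E.D.

A job of length less than P is called **short**.

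**Lemma 5:**

(i) If r < r\*, every job satisfies $|x_i-d_i|\le B/(r^*-r)$.

(ii) If r = r\*, every short job satisfies $|x_i-d_i|\le 2B$.

*Proof :*
Let $x_i\ne d_i$. Job i passes $|x_i-d_i|$ periods, all in one run R. Let L be the length of R. By Lemma 4,

$$r^*L-2P\ \le\ \ell(R)\ \le\ D(R)\ \le\ rL+\sigma ,$$

which proves (i).

For (ii), put $y=\lfloor|x_i-d_i|/2\rfloor$ and take 2y consecutive periods passed by i. By Lemma 4(i), their idle time is at most y(P−2). The rest of R consists of at most two intervals, whose total idle time is at most (P−1)(L−2y+2)/2. By (4.1),

$$\ell(R)\ \ge\ r^*L+y-2(P-1).$$

Since $\ell(R)\le r^*L+\sigma$, we get y ≤ B−2.

Q.E.D.

Part (ii) fails for long jobs. Take any number of the ordinary blocks of section 3, and add one long job due in the first period. If the fixed jobs are heavy enough, the long job is completed in period z+1. Long jobs therefore need a different argument.

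**Lemma 6:**
The periods 1,…,z+1 can be ranked so that:

(1) every long job is completed in a period ranked above all the periods it passes;

(2) every unpassed period is ranked above every passed period;

(3) period z+1 is ranked highest.

*Proof :*
Draw an arc from $x_i$ to k whenever a long job i passes k. Suppose there is a simple directed cycle. Its arcs come from distinct jobs, all of length P. Give each of these jobs the processing interval of the next job on the cycle. Each is then completed in a period that it passed, so the cost falls, a contradiction.

The digraph is therefore acyclic. Unpassed periods have no entering arcs, so some topological order begins with them, starting with z+1. Rank the periods in that order, highest first.

Q.E.D.

A **basin** is an interval [a,b] ⊆ [1,z] such that b+1, and also a−1 if a > 1, is ranked above every period of [a,b]. The interval [1,z] is a basin. Deleting the highest period of a basin leaves at most two intervals, and each is again a basin. This recursive splitting is the Cartesian tree of the ranking (Vuillemin 1980).

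**Lemma 7:**
Let r = r\* and κ = 21BΔ. For every basin I, the set of jobs completed in I and the set of jobs due in I have a symmetric difference of size at most κ.

*Proof :*
Let I = [a,b]. Call a job *imported* if it is completed in I but not due there, and *exported* if it is due in I but not completed there. We bound the total length of these jobs, which also bounds their number.

An imported job passes a−1 or b+1, which is ranked above its completion period. By Lemma 6, the job is short. By Lemma 5(ii), a short job whose due and completion periods lie on opposite sides of a given boundary is due in one of the 4B periods around that boundary. By (2.1), such jobs have total length at most $4Br^*+\sigma\le5B\Delta$. The imported jobs thus have total length at most 10BΔ.

For the exported jobs, there are two cases.

(1) *Every period of I is passed.* By Lemma 4(ii) and (2.1), D(I) − ℓ(I) ≤ B. The exported length equals D(I) − ℓ(I) plus the imported length, so it is at most B + 10BΔ.

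(2) *Some period of I is unpassed.* By Lemma 6, the periods adjacent to I are unpassed as well. Hence every run that meets I lies within I. An exported job is due in a run containing a or b, and is completed outside that run. By Lemma 4, the jobs due in a run R and completed outside it have total length D(R) − ℓ(R) ≤ B. So the exported length is at most 2B.

In both cases, the imported and exported lengths total at most κ.

Q.E.D.

## 5 Dynamic Programming Algorithms

### 5.1 Below the critical load

*Proof of Theorems 1(a) and 2(a) :*
Let r < r\* and $h=\lfloor B/(r^*-r)\rfloor$. By Lemma 5(i), it suffices to consider assignments with $|x_i-d_i|\le h$ for all i.

**Algorithm 1:**
Scan k = 1,…,z. At stage k, the periods of [1,z] before k−h are *closed*, and those from k−h to k+h are *open*. A state records:

- the value o of Lemma 1 at the end of the last closed period, initially 0;
- for each open period, the total length and the largest length of the jobs assigned to it so far.

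Keep the least cost of reaching each state. Discard any state in which a total exceeds Δ+P. Stage k has two steps.

1. Take the jobs due in k one at a time. Try assigning each to every open period, and also to z+1 if z+1 ≤ k+h.
2. If k > h, close period k−h. To do so, try every o′ for which its jobs are (o,o′)-admissible, and record o′ in place of o.

After stage z, close the remaining periods in order and return the cheapest result.

Admissibility depends only on the recorded quantities. By Lemma 1, the algorithm therefore minimizes over exactly the feasible assignments with $|x_i-d_i|\le h$ for all i. Each step has $\Delta^{O(h+1)}$ states and transitions, so the algorithm takes $(N+z)\Delta^{O(h+1)}$ operations. For fixed parameters, this proves Theorem 1(a).

For Theorem 2(a), let P be the largest processing time, r = ρΔ and σ = βΔ. Then B ≤ (β+3)Δ and $r^*-r\ge(1-\theta/2-\rho)\Delta$. Hence

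$$h\le\frac{\beta+3}{1-\theta/2-\rho},$$

which does not depend on Δ.

Q.E.D.

### 5.2 At the critical load

*Proof of Theorem 1(b) :*
The ranking of Lemma 6 is not known in advance, so the algorithm tries every way of splitting an interval. Call a job set X **close to** [a,b] if its symmetric difference with the set of jobs due in [a,b] has size at most κ. Each interval has at most $(N+1)^\kappa$ close sets.

**Algorithm 2:**
In order of increasing interval length, compute a value V(a,b,X,o,o′) for every [a,b] ⊆ [1,z], every X close to [a,b], and all $o,o'\in\{0,\dots,P-1\}$. Here o and o′ stand for $o_{a-1}$ and $o_b$ in Lemma 1.

For an empty interval, the value is 0 if X is empty and o = o′, and ∞ otherwise. For a ≤ b,

$$V(a,b,X,o,o')=\min\Big\{V(a,k-1,X',o,y)+\sum_{i\in X_k}f_i(k)+V(k+1,b,X'',y',o')\Big\}.$$

The minimum is over k ∈ [a,b], over $y,y'\in\{0,\dots,P-1\}$, and over partitions of X into X′, $X_k$ and X″ such that:

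- X′ is close to [a,k−1];
- X″ is close to [k+1,b];
- $X_k$ is (y,y′)-admissible.

Return

$$\min_{X,\ o'}\Big\{V(1,z,X,0,o')+\sum_{i\notin X}f_i(z+1)\Big\}. \tag{5.1}$$

Unfolding a finite value in (5.1) assigns every job exactly once and produces a sequence $o_0,\dots,o_z$ as in Lemma 1. Every such value is therefore the cost of a feasible schedule.

Conversely, take an optimal schedule, with its sequence $o_k$ and its ranking. Starting from [1,z], split each basin at its highest period. By Lemma 7, the set of jobs completed in each basin is close to that basin, so all these splits are available in the recurrence. Hence (5.1) equals the optimal cost, and backtracking gives an optimal schedule.

There are $O(z^2N^\kappa)$ states. Each has $O(zN^{2\kappa})$ transitions, since X′ and X″ determine $X_k$. As κ is a constant, the running time is polynomial.

Q.E.D.

## 6 Conclusions

For every fixed period length Δ, bound P ≥ 2 on the integer processing times with P < Δ, and burst allowance σ ≥ 3P, we have determined the load at which the discrete E/T problem becomes hard. It is polynomially solvable when the rate leaves at least (P−1)/2 spare time units per period, and strongly NP-complete when it leaves less. The threshold arises because the idle time of two adjacent periods can always be joined into one gap, whereas a full period can keep two gaps apart. When Δ is part of the input, the critical utilization is 1 − θ/2. This equals 0.5 for jobs shorter than a period, and 0.775 for jobs shorter than 0.45 of a period.

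Three questions remain open. The exponent of Algorithm 2 grows with Δ and σ, and we do not know whether it must. Theorem 2 does not classify the case ρ = 1 − θ/2. Finally, our reductions use unit jobs, so a plant whose processing times are all large may have a higher critical load; the algorithms apply to such a plant unchanged.
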